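\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Gs}{\mathcal{G}^s}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Do}{\operatorname{do}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}

\title{Identifying Macro Total Effects in Summary Causal Graphs when the Beginning of the Process Is Not Observed\\[1ex]\large including appendix}
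\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epidemiological records rarely start when the process that they describe starts. Yet the identification of macro total effects in summary causal graphs (SCGs) assumes that they do, because the unrecorded past of the observed series is otherwise a hidden confounder. When latent variables have long memory, a do-calculus formula applied to such a late record can keep a constant bias, however long the record is. In this paper, we remove the assumption. We require that each mechanism is noisy and that its direct dependence on the distant past fades; the latent processes are arbitrary and nothing is assumed stationary. We first show that, in the absence of a strongly connected hedge, a run-in of $L$ steps determines the effect on the entire remaining trajectory up to an error exponentially small in $L$. Then, when the order of instantaneous relations is known, we give a sound and complete criterion for all SCGs: the sharp bounds collapse to a point as $L$ grows if and only if there is no hedge, that is, exactly when the effect would be identifiable had the beginning been observed. Finally, we show that feedback can make this collapse slower than any exponential.
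\end{abstract}

\section{Introduction}

When a causal graph is fully specified, the total effects that can be identified from observational data are characterized by the absence of a hedge \citep{Tian02,Shpitser06,Huang06}. In dynamic systems, practitioners can often supply only a summary causal graph (SCG), which has one vertex per time series and may contain cycles. \citet{Ferreira25} showed that the do-calculus applies to SCGs for macro total effects, that is, effects of whole trajectories on whole trajectories. Their result requires every series to be recorded from the moment the system starts. They point out that this is often unrealistic, and they leave open what can be learned otherwise, suggesting instrumental variables or bounds.

The difficulty is a familiar one. It is related to prevalent-user bias in epidemiology \citep{Ray03} and to the initial conditions problem in econometrics \citep{Heckman81}. One might hope that it concerns only the first few recorded steps. But the first recorded values are colliders between the latent variables of different series, and an SCG does not limit the memory of these latent variables. The confounding created at the start of the record can therefore reappear at full strength at any later date.

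This paper determines which macro total effects survive a late start. We consider noisy mechanisms with fading direct memory, and we assume nothing about the temporal dependence of the latent variables. The record consists of a run-in of length $L$ followed by a study period of length $h$. Our main result (Theorems~\ref{thm:sound} and~\ref{thm:complete}) is a dichotomy for all SCGs, given the order of instantaneous relations. If there is no hedge, the sharp upper and lower bounds on the effect agree up to a relative error $O(L^{-a})$ for all $h\le L^a$, for some $a>0$. If there is a hedge, they can stay a constant apart. So a late start costs no identifiability in the limit, and no instrument is needed. If there is no strongly connected hedge (SC-hedge) in the sense of \citet{Ferreira25}, the error is exponentially small in $L$, uniformly in $h$, and the instantaneous order is not needed (Theorem~\ref{thm:exp}). This speed is lost for two series that cause each other and for treatment--confounder feedback, where no method can guarantee an error below $\exp(-O(L^{2/3}))$ (Theorem~\ref{thm:lower}).

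The paper proceeds as follows. Firstly, we define late records and the ambiguity that they leave. Secondly, we treat SCGs without SC-hedges. Thirdly, we prove soundness and completeness in the presence of feedback and give lower bounds on the speed of identification. We then review related works and end with the limitations of the results.

\section{Summary Causal Graphs and Late Records}

Variables are written in uppercase, their values in lowercase, and sets of series in blackboard bold. An SCG $\Gs$ is a directed mixed graph on a set $\bS$ of $d$ time series, in which cycles and self-loops are allowed. We write $\Gs[\bA]$ for an induced subgraph and $V^{\bA}_{[u,T]}$ for the variables of the series in $\bA$ dated $u,\dots,T$.

\begin{definition}[Discrete-time dynamic structural causal model (DTDSCM)]
A DTDSCM starts at a time $t_0$ and has finite-valued variables $V_t$, for $V\in\bS$ and $t\ge t_0$. Each series $V$ has an exogenous variable $U^V$, valued in a standard Borel space, which gathers all the latent processes acting on $V$. Given $U=(U^V)_{V\in\bS}$, the variables are drawn slice by slice, in an acyclic order within each slice, from kernels $p^V_t(\,\cdot\mid \text{parents of }V_t,\,U^V)$. The model is compatible with $\Gs$ if:
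\begin{enumerate}
\item a variable of $W$ is a parent of a variable of $V$ only if $W\to V$ is in $\Gs$;
\item $U^{\bA}$ and $U^{\bB}$ are independent whenever no bidirected edge joins the disjoint sets $\bA$ and $\bB$;
\item if $V\leftrightarrow V$ is not in $\Gs$, the kernels of $V$ at different dates read independent parts of $U^V$.
\end{enumerate}
\end{definition}

This is the model of \citet{Ferreira25} with the private noise of each variable integrated out. As usual, a kernel may ignore an argument, and an intervention replaces kernels by constants. We fix $\delta\in(0,1/2)$, $\theta\in(0,1)$ and $\beta\ge\theta^{-1}\log(1/\delta)$.

\begin{assumption}[Noise]\label{as:noise}
Every kernel gives probability at least $\delta$ to every value, whatever its arguments.
\end{assumption}

\begin{assumption}[Fading direct memory]\label{as:fade}
For $k\ge1$, changing the parents of $V_t$ dated $t-k$ or earlier changes $\log p^V_t$ by at most $\beta\theta^k$.
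\end{assumption}

A model is \emph{admissible} if it is compatible with $\Gs$, satisfies these two assumptions and starts at some unknown $t_0\le1$. The next assumption is added to this definition only where we say so.

\begin{assumption}[Known instantaneous order]\label{as:order}
Instantaneous edges agree with a given order on $\bS$.
\end{assumption}

In the remainder, $\bX$ and $\bY$ are disjoint sets of series, the exposures and the outcomes.

\begin{definition}[Late record and ambiguity]
Let $L,h\ge1$ and $T=L+h$. The \emph{recorded law} of a model is the law of $V^{\bS}_{[1,T]}$. The record is \emph{complete} if it is known that $t_0=1$, and \emph{late} otherwise. The \emph{ambiguity} of the macro total effect of $\bX$ on $\bY$ is
\[
\omega(L,h)=\sup\left|\log\frac{\Pr_{\M}\big(v^{\bY}_{[L+1,T]}\mid\Do(v^{\bX}_{[1,T]})\big)}{\Pr_{\M'}\big(v^{\bY}_{[L+1,T]}\mid\Do(v^{\bX}_{[1,T]})\big)}\right|,
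\]
where the supremum is over all values $v$ and all admissible $\M,\M'$ with the same recorded law.
\end{definition}

Thus, for any recorded law, the sharp upper and lower bounds on each interventional probability are within a factor $e^{\omega(L,h)}$. Any admissible model that fits the record gives the effect to this accuracy.

The graphical criteria use districts, which are the connected components of the bidirected part of a graph. Let $\bD$ be the set of ancestors of $\bY$ in $\Gs[\bS\setminus\bX]$.

\begin{definition}[Hedge, \citealt{Shpitser06}; SC-hedge, \citealt{Ferreira25}]
A \emph{hedge} consists of a district $\bC$ of $\Gs[\bD]$ and a set $\bF\supsetneq\bC$ such that $\Gs[\bF]$ has a single district and every vertex of $\bF$ has a directed path to $\bC$ in $\Gs[\bF]$. The \emph{SC-projection} of $\Gs$ adds a bidirected edge between any two vertices of the same strongly connected component. An \emph{SC-hedge} is a hedge of the SC-projection.
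\end{definition}

The set $\bF$ meets $\bX$, since otherwise $\bF\subseteq\bD$ and $\bC$ would not be a district. The usual form of a hedge, a pair of forests, is obtained by taking $\bC$ as the set of roots and keeping, for each other vertex, the first edge of a shortest path to $\bC$. Conversely, from a pair of forests one takes for $\bC$ the district containing the smaller one and for $\bF$ its union with the larger one.

\medskip\noindent\textbf{Remarks}
\begin{itemize}
\item Assumptions~\ref{as:noise} and~\ref{as:fade} concern the kernels given $U$. The observed process need not be stationary, Markov or mixing. If direct effects have a maximal lag $\gamma$, Assumption~\ref{as:fade} follows from Assumption~\ref{as:noise} with $\beta=\theta^{-\gamma}\log(1/\delta)$. We will see that neither assumption can be dropped.
\item The letters $C$ and $c$ denote positive constants that depend only on $d,\delta,\beta,\theta$ and may change from line to line. We write $f\approx_j g$ if $|\log(f/g)|\le Ce^{-cj}$. This relation is preserved by sums, by averages over $U$, and by a bounded number of products and ratios.
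\item In all examples, variables take the values $\pm1$ and $\rho=1-2\delta$. A variable has \emph{instruction} $z\in[-1,1]$ if its mean given its parents and $U$ is $\rho z$. Unmentioned variables have instruction $0$, and densities are relative to the uniform law. Such models satisfy Assumptions~\ref{as:noise}--\ref{as:order} when all their edges have lag one.
\end{itemize}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,v/.style={draw,circle,inner sep=0,minimum size=6mm}]
\node[v] (w1) at (0,1.2) {$W$};
\node[v,fill=red!30] (x1) at (0,0) {$X$};
\node[v,fill=blue!30] (y1) at (1.4,0) {$Y$};
\draw[->] (w1)--(x1); \draw[->] (x1)--(y1);
\draw[<->,dashed] (w1) to[bend left=40] (y1);
\node at (0.7,-0.8) {(a)};
\node[v,fill=red!30] (x2) at (3.5,0) {$X$};
\node[v,fill=blue!30] (y2) at (4.9,0) {$Y$};
\draw[->] (x2) to[bend right=15] (y2); \draw[->] (y2) to[bend right=15] (x2);
\node at (4.2,-0.8) {(b)};
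\node[v] (w3) at (7,1.2) {$W$};
\node[v,fill=red!30] (x3) at (7,0) {$X$};
\node[v,fill=blue!30] (y3) at (8.4,0) {$Y$};
\draw[->] (w3) to[bend right=15] (x3); \draw[->] (x3) to[bend right=15] (w3);
\draw[->] (x3)--(y3); \draw[<->,dashed] (w3) to[bend left=40] (y3);
\node at (7.7,-0.8) {(c)};
\node[v,fill=red!30] (x4) at (10.5,0) {$X$};
\node[v,fill=blue!30] (y4) at (11.9,0) {$Y$};
\draw[->] (x4)--(y4); \draw[<->,dashed] (x4) to[bend left=60] (y4);
\node at (11.2,-0.8) {(d)};
\end{tikzpicture}
\caption{Four SCGs, with the exposure in red and the outcome in blue. Every vertex also has a directed and a bidirected self-loop. There is no SC-hedge in (a). There is an SC-hedge but no hedge in (b) and (c). There is a hedge in (d).}
\label{fig}
\end{figure}

To see the problem, consider Figure~\ref{fig}(a), where the do-calculus prescribes adjustment for the trajectory of $W$. Let $e,e'$ be independent uniform latent signs. Give $W_0$ and $Y_T$ the instruction $e$, give $X_1$ the instruction $e'W_0$, and give $X_{T-1}$ the instruction $e'$. The recorded law has density $1+\rho^4x_1x_{T-1}y_T$. Applied to the record, the adjustment formula therefore assigns to $Y_T$ the interventional mean $\rho^4x_1x_{T-1}$, for every $T\ge3$. The true mean is zero.

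\section{Identification in the Absence of SC-Hedges}

In this section, we show that the bias above is removed by starting the windows of different series at different dates. We begin with the fact that, \emph{given the latent variables}, the system forgets its past.

\begin{property}[Forgetting]\label{pr:forget}
Fix a set of series and, for their variables dated $s$ or later, kernels that satisfy Assumptions~\ref{as:noise} and~\ref{as:fade}, with the latent arguments held fixed. Suppose that two processes use these kernels from time $s$ on, with the same values for the other series from time $s$ on. The arguments dated before $s$ may be random and may differ between the processes and from one series to another. Then the probabilities $f,f'$ that the processes give to any trajectory on $[s+j,T]$ satisfy $f\approx_jf'$.
\end{property}
\begin{proof} In Appendix. \end{proof}

This allows us to work with the C-factors of \citet{Tian02} in a model restarted at time~$1$. Fix a reference value for each variable.

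\begin{definition}[Restarted C-factor]
For $\bA\subseteq\bS$ and a trajectory $v$ of $\bS$ on $[1,T]$, let
\[
Q_{\bA}(v)=\E\prod_{V\in\bA}\prod_{t=1}^{T}p^V_t ,
\]
where the kernels are evaluated at $v$, with reference values for all parents dated before $1$. Let $Q^u_{\bA}$ be the sum of $Q_{\bA}$ over $v^{\bA}_{[1,u-1]}$. For two admissible models, with primes marking the second, let
\[
\Delta_{\bA}(u)=\max_v\big|\log Q^u_{\bA}(v)-\log {Q'}^{u}_{\bA}(v)\big| .
\]
\end{definition}

For fixed trajectories outside $\bA$, the function $Q_{\bA}$ is a probability law. Also, $\Delta_{\bA}(u)$ is nonincreasing in $u$.

\begin{property}[Marginalizing and merging]\label{pr:merge}
Let $\bA\subseteq\bS$.
\begin{enumerate}
\item If $\bB\subseteq\bA$ has no parent in $\bA\setminus\bB$, then $Q^u_{\bB}$ is a marginal of $Q^u_{\bA}$, and so $\Delta_{\bB}(u)\le\Delta_{\bA}(u)$.
\item If $\bA$ is partitioned into sets $\bA_l$ with no bidirected edge between them, then $\Delta_{\bA}(u+j)\le\sum_l\Delta_{\bA_l}(u)+Ce^{-cj}$.
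\end{enumerate}
\end{property}
\begin{proof} In Appendix. \end{proof}

Property~\ref{pr:forget} with $s=1$, averaged over $U$, gives $\Pr(v^{\bA}_{[u,T]}\mid\Do(v^{\bS\setminus\bA}_{[1,T]}))\approx_uQ^u_{\bA}(v)$. We apply this to $\bA=\bS$ and to $\bA=\bS\setminus\bX$, noting that $Q_{\bD}$ is a marginal of $Q_{\bS\setminus\bX}$. With suprema over pairs of models having the same recorded law, we get
\begin{equation}\label{eq:ends}
\sup\Delta_{\bS}(u)\le Ce^{-cu},\qquad \omega(L,h)\le\sup\Delta_{\bD}(L+1)+Ce^{-cL}.
\end{equation}

We pass from $\bS$ to $\bD$ along the classical identification recursion. Let $\mathcal H$ be $\Gs$ or its SC-projection, suppose that $\mathcal H$ has no hedge, and let $\bC$ be a district of $\mathcal H[\bD]$. Starting from $\bA=\bS$, alternately replace $\bA$ by the ancestors of $\bC$ in $\mathcal H[\bA]$ (an \emph{ancestral step}) and by the district of $\mathcal H[\bA]$ that contains $\bC$ (a \emph{splitting step}). A fixed point other than $\bC$ would be a hedge, so $\bC$ is reached after fewer than $d$ proper steps. Ancestral steps are covered by Property~\ref{pr:merge}. The late start matters in splitting steps, because they involve conditioning.

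\begin{lemma}[Splitting by staggered windows]\label{lem:stagger}
Let $\bA$ be partitioned into $\bA_1$ and $\bA_2$ with no bidirected edge between them. If no strongly connected component of $\Gs[\bA]$ meets both parts, then
\[
\Delta_{\bA_1}(u+dj)\le2d\,\Delta_{\bA}(u)+Ce^{-cj}.
\]
\end{lemma}

\begin{proof}
Fix the trajectories outside $\bA$ and write $P$ for the law $Q_{\bA}$. Let $\bK_1,\dots,\bK_m$ be the strongly connected components of $\Gs[\bA]$ in a topological order. Put $u_l=u+(l-1)j$ and $Z_l=V^{\bK_l}_{[u_l,T]}$.

Given $U$ and the whole trajectories of $\bK_1,\dots,\bK_{l-1}$, the component $\bK_l$ is generated by its own kernels with these trajectories as arguments. Let $g_l$ be the resulting probability of $z_l$ when the variables of the earlier components that are not in $Z_1,\dots,Z_{l-1}$ are replaced by reference values. It is a function of $z_1,\dots,z_l$ and $U^{\bK_l}$. The replaced variables are dated before $u_{l-1}$, so by Property~\ref{pr:forget} the true conditional probability of $z_l$ is $\approx_jg_l$. Since $U^{\bA_1}$ and $U^{\bA_2}$ are independent,
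\[
P(z_1,\dots,z_l)\approx_j\E\prod_{i\le l}g_i=a_lb_l,\qquad\text{where}\quad a_l=\E\!\!\prod_{i\le l:\,\bK_i\subseteq\bA_1}\!\!g_i,\quad b_l=\E\!\!\prod_{i\le l:\,\bK_i\subseteq\bA_2}\!\!g_i .
\]
If $\bK_l\subseteq\bA_1$ then $b_l=b_{l-1}$, and otherwise $a_l=a_{l-1}$. Therefore
\begin{equation}\label{eq:stagger}
\prod_{l:\,\bK_l\subseteq\bA_1}P(z_l\mid z_1,\dots,z_{l-1})\approx_ja_m .
\end{equation}
The same replacement can be made when the trajectories of $\bA_2$ are fixed arguments. It shows that the marginal of $Q_{\bA_1}$ on those $Z_l$ with $\bK_l\subseteq\bA_1$ is also $\approx_ja_m$. Between the two models, the logarithm of the left side of \eqref{eq:stagger} differs by at most $2d\Delta_{\bA}(u)$. Summing out the variables of $\bA_1$ dated before $u+dj$ finishes the proof.
\end{proof}

The following theorem does not use Assumption~\ref{as:order}, and its bound does not depend on the length of the study period.

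\begin{theorem}[Exponential identification]\label{thm:exp}
If $\Gs$ contains no SC-hedge, then $\omega(L,h)\le Ce^{-cL}$ for all $L\ge C$ and all $h$.
\end{theorem}

\begin{proof}
Let $j=\lfloor L/(d^2+2)\rfloor$ and run the recursion in the SC-projection $\mathcal H$. Each splitting step then satisfies the hypothesis of Lemma~\ref{lem:stagger}. Starting from $\Delta_{\bS}(j)\le Ce^{-cj}$, we obtain $\Delta_{\bC}((d^2+1)j)\le Ce^{-cj}$ for each district $\bC$ of $\mathcal H[\bD]$. Merging these districts gives $\Delta_{\bD}((d^2+2)j)\le Ce^{-cj}$, and we conclude by \eqref{eq:ends}.
\end{proof}

For example, in Figure~\ref{fig}(a), formula \eqref{eq:stagger} gives
\[
\Pr\big(y_{[3j,T]}\mid\Do(x_{[1,T]})\big)\approx_j\sum_{w_{[j,T]}}\Pr\big(y_{[3j,T]}\mid x_{[2j,T]},w_{[j,T]}\big)\Pr\big(w_{[j,T]}\big).
\]
The constant bias found earlier is thus removed by conditioning on a longer history of the confounder than of the exposure.

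\section{Identification in the Presence of Feedback}

In Figures~\ref{fig}(b) and~\ref{fig}(c), the recursion has to separate two series that cause each other. Staggering is then impossible, since each window would have to start before the other. Instead, we show that only a few starting points of the history can carry much confounding, although which ones do depends on the model. Assumption~\ref{as:order} is in force throughout this section.

Let $\bA$ be partitioned into $\bA_1$ and $\bA_2$ with no bidirected edge between them. Fix the trajectories outside $\bA$, and let $P$ be the law $Q_{\bA}$, taken jointly with $U$. Fix a date $w\le T$, put $m=T-w+1$, and let $r$ be a value of $V^{\bA}_{[w,T]}$. List its coordinates $r_1,r_2,\dots$ by date and then by the instantaneous order, and let $I$ be the set of indices that belong to $\bA_1$. Choose $j,n\ge1$ with $w-2j(n+1)\ge1$, and define the nested histories
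\[
O_k=V^{\bA}_{[s_k,w-1]},\qquad s_k=w-2jk,\qquad k=1,\dots,n+1 .
\]
For $i\in I$, let $p_i$ be the kernel of the $i$th coordinate evaluated at $r_i$. Its parents in $\bA$ are read from $r$ if they are dated $w$ or later, and are left random otherwise. For a value $o$ of $O_k$, put
\[
K(r)=\E\prod_{i\in I}p_i,\qquad K(r\mid o)=\E\Big[\prod_{i\in I}p_i\,\Big|\,O_k=o\Big],\qquad G(r\mid o)=\prod_{i\in I}P(r_i\mid o,r_{<i}).
\]
Here $K$ is the law of $\bA_1$ when $\bA_2$ is held at its values in $r$ from time $w$ on. The quantity $G$ is the g-formula of \citet{Robins86}, computed from a truncated history.

\begin{lemma}[Most starting points are harmless]\label{lem:core}
If $\mu$ is a law for $O_{n+1}$ with $\mu\le e^HP$ pointwise, then
\[
\frac1n\sum_{k=1}^n\E_\mu\left|\log\frac{K(r\mid O_k)}{G(r\mid O_k)}\right|\le Cm\left(e^{Cj}\sqrt{\frac{H+m}{n}}+e^{-cj}\right).
\]
\end{lemma}

\begin{proof}
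Fix $i\in I$. A \emph{rule} $\pi$ is a family of kernels for the variables of $\bA_2$, with no latent argument, that satisfies Assumptions~\ref{as:noise}--\ref{as:order}. Let $P_\pi$ be the law obtained when $\bA_2$ follows $\pi$ and $U^{\bA_1}$ keeps its own law. Each value $b$ of $U^{\bA_2}$ defines a rule, and by independence $P_b$ is the law $P$ conditioned on $U^{\bA_2}=b$. For a value $o$ of $O_k$, put
\[
q_k^\pi(o)=P_\pi(r_i\mid o,r_{<i})\in[\delta,1],\qquad \osc_k(o)=\sup_{b,b'}\big|q_k^b(o)-q_k^{b'}(o)\big| .
\]
The number $q_k^\pi(o)$ is a ratio of two sums over the trajectory before $s_k$. Since $i\in I$, the same factors of $\pi$ appear in both sums. We use two facts.
\begin{itemize}
\item[(a)] Deleting from both sums any set of factors of $\pi$ dated $s_k+j$ or later gives a ratio $\approx_jq_k^\pi(o)$. Indeed, by Assumption~\ref{as:fade}, the product of these factors is $\approx_j$ a function of $(o,r_{<i})$ alone, which cancels. In particular, $q_k^\pi\approx_jq_k^{\pi'}$ if $\pi$ and $\pi'$ agree before $s_k+j$.
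\item[(b)] If $\pi$ and $\pi'$ agree from $s_k-j$ on, then $q_k^\pi\approx_jq_k^{\pi'}$. This is Property~\ref{pr:forget}, averaged over $U^{\bA_1}$.
\end{itemize}

\emph{Reduction to the oscillation.} The factor $P(r_i\mid o,r_{<i})$ of $G(r\mid o)$ is a weighted average of the numbers $q_k^b(o)$. On the other hand, $K(r\mid o)$ is the product over $i\in I$ of the ratios
\[
\E\Big[\prod_{l\in I,\,l\le i}p_l\,\Big|\,O_k=o\Big]\Big/\E\Big[\prod_{l\in I,\,l<i}p_l\,\Big|\,O_k=o\Big]\in[\delta,1].
\]
This ratio is a weighted average over $b$ of the ratios in (a), with all factors dated $w$ or later deleted. Hence the index $i$ contributes at most $C(\osc_k(o)+e^{-cj})$ to $|\log(K/G)|$. Since $|I|\le dm$, it suffices to prove that
\begin{equation}\label{eq:goal}
\frac1n\sum_{k=1}^n\E_\mu\osc_k(O_k)\le Ce^{Cj}\sqrt{(H+m)/n}+Ce^{-cj}.
\end{equation}

\emph{Splicing two rules.} Given $b$ and $b'$, let $\pi$ follow $b$ before the date $s_{k+1}+j=s_k-j$ and follow $b'$ from that date on. Write values of $O_{k+1}$ as $(z,o)$. By (b), $q_k^{b'}(o)\approx_jq_k^\pi(o)$. The latter is a weighted average over $z$ of $q_{k+1}^\pi(z,o)$,{} and $q_{k+1}^\pi(z,o)\approx_jq_{k+1}^b(z,o)$ by (a). So, for every $b$,
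\[
\osc_k(o)\le2\max_z\big|q^b_{k+1}(z,o)-q^b_k(o)\big|+Ce^{-cj}.
\]
Changing $z$ changes each of the at most $2dj$ kernels of its own variables by a factor at most $1/\delta$, and the product of all later kernels by a bounded factor. There are at most $\delta^{-2dj}$ values of $z$. Thus $P_b(z\mid o,r_{<i})\ge e^{-Cj}$ for all $z$, and the maximum is at most $e^{Cj}$ times a conditional root mean square.

Let $\tilde P=P(\,\cdot\mid r_{<i})$, with expectation $\tilde\E$, and let $q_k$ be the random variable $q_k^b(O_k)$ at $b=U^{\bA_2}$. Averaging the squared bound over $b$ under $\tilde P(\,\cdot\mid O_k)$ gives
\begin{equation}\label{eq:osc}
\osc_k(O_k)\le Ce^{Cj}\sqrt{\xi_k}+Ce^{-cj},\qquad \xi_k=\tilde\E\big[(q_{k+1}-q_k)^2\mid O_k\big].
\end{equation}

\emph{Summing over starting points.} Under $\tilde P$, the sequence $q_k$ is a martingale in $[0,1]$ for the filtration generated by $(U^{\bA_2},O_k)$. Its increments are orthogonal, so $\tilde\E[\sum_{l=k}^n\xi_l\mid O_k]\le1$ for each $k$. Let $\xi=\sum_{k=1}^n\xi_k$. Applying this bound to the largest index repeatedly, we get
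\[
\tilde\E\,\xi^N\le N!\sum_{k_1\le\dots\le k_N}\tilde\E\,\xi_{k_1}\cdots\xi_{k_N}\le N!\,,\qquad\text{so}\qquad\tilde\E\,e^{\xi/2}\le2 .
\]
Since $P(r_{<i}\mid O_{n+1})\ge\delta^{dm}$, we have $\mu\le e^H\delta^{-dm}\tilde P$ as laws of $O_{n+1}$. By Jensen's inequality,
\[
\E_\mu\xi\le2\log\E_\mu e^{\xi/2}\le C(H+m).
\]
Now \eqref{eq:osc} and the Cauchy--Schwarz inequality give \eqref{eq:goal}.
\end{proof}

The freedom to choose $\mu$ lets us control relative errors. This is what allows splitting steps to be nested.

\begin{lemma}[Splitting across feedback]\label{lem:split}
If $w-2j(n+1)\ge u\ge1$ and $w+j\le T$, then, with $m=T-w+1$,
\[
\Delta_{\bA_1}(w+j)\le Cm\left(\Delta_{\bA}(u)+e^{Cj}\sqrt{m/n}+e^{-cj}\right).
\]
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_{\bA}(u)$. The left side is at most $dm\log(1/\delta)$, so we may assume that $\Delta\le1$. Fix $r$ and define a law for $O_{n+1}$ by
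\[
\mu_r(o)=P(o)K(r\mid o)/K(r).
\]
Its marginal on each $O_k$ is given by the same formula. As $K(r)\ge\delta^{dm}$, we have both $\mu_r\le e^{Cm}P$ and $\mu_r\le e^{Cm}P'$. For every $k$, Jensen's inequality gives
\begin{align*}
\log\frac{K(r)}{K'(r)}&=-\log\E_{\mu_r}\frac{P'(O_k)K'(r\mid O_k)}{P(O_k)K(r\mid O_k)}\le\Delta+\E_{\mu_r}\log\frac{K(r\mid O_k)}{K'(r\mid O_k)}\\
&\le(1+2dm)\Delta+\E_{\mu_r}\left|\log\frac{K(r\mid O_k)}{G(r\mid O_k)}\right|+\E_{\mu_r}\left|\log\frac{K'(r\mid O_k)}{G'(r\mid O_k)}\right| .
\end{align*}
The last step uses that $G$ is a product of at most $dm$ conditional probabilities of the law on $[u,T]$. We average over $k$ and apply Lemma~\ref{lem:core} to each model. By symmetry, $|\log(K(r)/K'(r))|$ obeys the claimed bound for every $r$.

Finally, let $v$ be any trajectory that agrees with $r$ and with the fixed trajectories outside $\bA$. In the laws $K$ and $Q_{\bA_1}$, the series of $\bA_1$ use the same kernels, and the other series have the same values from time $w$ on. By Property~\ref{pr:forget}, summing $K$ over the values of $V^{\bA_1}_{[w,w+j-1]}$ gives a quantity $\approx_jQ_{\bA_1}^{w+j}(v)$, in each model.
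\end{proof}

The following theorem shows that the hedge criterion remains sound for late records.

\begin{theorem}[Soundness]\label{thm:sound}
Under Assumption~\ref{as:order}, there is an $a\in(0,1)$, depending only on $d,\delta,\beta,\theta$, with the following property. If $\Gs$ contains no hedge, then $\omega(L,h)\le CL^{-a}$ for all $L$ and all $h\le L^a$.
\end{theorem}

\begin{proof}
Call $\bA$ \emph{recoverable} if there is an $a\in(0,1/2]$ such that
\[
\Delta_{\bA}(T-\lfloor T^a\rfloor+1)\le CT^{-a}
\]
for all large $T$ and all admissible pairs with the same recorded law. This remains true if $a$ is decreased. By \eqref{eq:ends}, $\bS$ is recoverable. By Property~\ref{pr:merge}, ancestral steps preserve recoverability, and so does merging: take $j=\lfloor T^a/2\rfloor$ and halve $a$.

Consider a splitting step from $\bA$ to $\bA_1$, where $\bA$ has exponent $a$. In Lemma~\ref{lem:split}, take
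\[
u=T-\lfloor T^a\rfloor+1,\qquad j=\lceil\kappa\log T\rceil,\qquad n=\lfloor T^{3a/4}\rfloor,\qquad m=2\lfloor T^{a'}\rfloor .
\]
Here $\kappa>0$ is so small that $e^{Cj}=O(T^{a/8})$, and $a'=\min(a/10,c\kappa/2)$, with the constants of that lemma. For large $T$ we have $m+2j(n+1)\le\lfloor T^a\rfloor$ and $j\le m/2$. Hence
\[
\Delta_{\bA_1}(T-\lfloor T^{a'}\rfloor+1)\le CT^{a'}\big(T^{-a}+T^{a'/2-a/4}+T^{-c\kappa}\big)\le CT^{-a'},
\]
and $\bA_1$ is recoverable.

Running the recursion in $\Gs$ shows that each district of $\Gs[\bD]$ is recoverable, and therefore so is $\bD$. The claim follows from \eqref{eq:ends} for large $L$. For bounded $L$ it follows from $\omega(L,h)\le dh\log(1/\delta)$.
\end{proof}

The following theorem shows that the criterion is complete. Its proof is a noisy, time-unrolled version of the parity construction of \citet{Shpitser06}. Here and below, we use that a gap $g$ between the interventional means of a $\pm1$-valued function of $V^{\bY}_{[L+1,T]}$ implies $\omega(L,h)\ge g/2$.

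\begin{theorem}[Completeness]\label{thm:complete}
If $\Gs$ contains a hedge, then $\omega(L,h)\ge\rho^{d^2}/2$ for all $L,h\ge d$. This holds even under Assumption~\ref{as:order} and for complete records.
\end{theorem}

\begin{proof}
For $V\in\bF$, let $\ell(V)$ be the directed distance from $V$ to $\bC$ in $\Gs[\bF]$. For $V\in\bF\setminus\bC$, choose a child $\nu(V)\in\bF$ at distance $\ell(V)-1$. Let $\hat V$ be the variable of $V$ dated $T-d+1-\ell(V)$. Put independent uniform signs on the edges of a bidirected spanning tree of $\bF$, and let $e_V$ be the product of the signs at $V$. The $e_V$ are uniform subject to having product $1$. Define $(e'_V)_{V\in\bC}$ in the same way from a spanning tree of $\bC$.

In $\M$, give $\hat V$ the instruction $e_V\prod_{W:\nu(W)=V}\hat W$. The density of these variables is
\[
\E\prod_{V\in\bF}\Big(1+\rho\,e_V\,\hat v\prod_{W:\nu(W)=V}\hat w\Big)=1+\rho^{|\bF|}\prod_{V\in\bC}\hat v .
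\]
In $\M'$, give $\hat V$ the instruction $e'_V$ for $V\in\bC$, and multiply one of these instructions by $\rho^{|\bF|-|\bC|}$. The density is the same. An intervention on $\bX$ removes at least one factor from the product above. Any proper subfamily of the $e_V$ is independent and uniform, so $\prod_{V\in\bC}\hat V$ then has mean $0$ in $\M$. In $\M'$ it keeps the mean $\rho^{|\bF|}$.

We now carry this product to $\bY$, in the same way in both models. For each vertex of $\bD\setminus\bY$, fix the first edge of a shortest path to $\bY$ in $\Gs[\bD]$. Place a token on $\hat V$ for each $V\in\bC$. Tokens move along these edges, one edge per time step; they merge when they meet and stop on reaching $\bY$. A variable that receives tokens has as instruction the product of the variables that sent them. There are $k\le d(d-1)$ such variables. All tokens stop during the study period, and the product of the variables where they stop has interventional mean $0$ in $\M$ and $\rho^{|\bF|+k}\ge\rho^{d^2}$ in $\M'$.
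\end{proof}

\begin{corollary}\label{cor}
Under Assumption~\ref{as:order}, the following are equivalent:
\begin{enumerate}
\item $\Gs$ contains no hedge;
\item the macro total effect is identifiable from a complete record, for every $T$;
\item for late records, $\omega(L,h)\to0$ as $L\to\infty$, for every $h$.
\end{enumerate}
When they hold, for every $f$ with values in $[0,1]$, a late record of length $T$ determines the average outcome $\frac1T\sum_{t=1}^T\E[f(V^{\bY}_t)\mid\Do(v^{\bX}_{[1,T]})]$ to within $CT^{-a}$.
\end{corollary}

\begin{proof}
For a complete record, $Q_{\bS}$ is the recorded law. In a splitting step, $Q_{\bA_1}$ is the product of the conditionals, under $Q_{\bA}$, of the variables of $\bA_1$ given all their predecessors \citep{Tian02}. Also, $Q_{\bD}$ is the product of the C-factors of its districts. So 1 implies 2. The other implications follow from Theorems~\ref{thm:sound} and~\ref{thm:complete}. For the last claim, apply Theorem~\ref{thm:sound} with $h=1$ to each initial segment of the record.
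\end{proof}

For example, the effect is identified in the limit in Figures~\ref{fig}(b) and~\ref{fig}(c), and it is not in Figure~\ref{fig}(d). In (b) and (c) there is a single splitting step, and the proof gives an explicit formula. As laws for the coordinates in $I$, $K(\cdot\mid o)$ and $G(\cdot\mid o)$ are at total variation distance at most $\sum_rK(r\mid o)\,|\log(K(r\mid o)/G(r\mid o))|$. Averaging Lemma~\ref{lem:core} for the laws $\mu_r$, with weights $K(r)$, therefore shows that
\[
\frac1n\sum_{k=1}^n\sum_{o}P(O_k=o)\,G(r\mid o)
\]
is within $Cm(e^{Cj}\sqrt{m/n}+e^{-cj})$ of $K$ in total variation. In words, the g-formula is repaired by averaging it over the date at which the history starts.

\subsection{Feedback and the Speed of Identification}

We now show that the exponential rate of Theorem~\ref{thm:exp} is optimal, and that it does not extend to Theorem~\ref{thm:sound}. Both facts hold already for binary models with lag one. For a set $S$ of variables, let $v_S$ be the product of their values. In this subsection, C-factors run over all dates, recorded or not.

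\begin{property}[Relays]\label{pr:relay}
Let $V$ have both self-loops and a parent $W\ne V$. Let $S$ be a nonempty set of variables of $V$ with earliest date $t$, let $g\ge1$, and let $R$ be a set of variables of $W$ dated in $[t-g,t-1]$. For either sign, there is a lag-one mechanism for $V$ whose C-factor has density $1\pm\rho^{|S|+g-1}v_Sv_R$.
\end{property}
\begin{proof} In Appendix. \end{proof}

Consider the SCG $X\to Y$ with all self-loops. Let the C-factors of $X$ and $Y$ have densities $1+\rho^2x_0x_{T-1}$ and $1+\rho^Tx_0y_T$. The recorded law has density $1+\rho^{T+2}x_{T-1}y_T$, and $X_{[1,T]}$ has no effect. A direct effect of $X_{T-1}$ on $Y_T$ produces the same law. Hence $\omega(L,1)\ge\rho^{L+3}/2$.

In this example, we may make $Y_1,\dots,Y_{T-1}$ noise-free, or replace the relay by an edge $X_0\to Y_T$. Either change turns $\rho^T$ into $\rho$. The joint law stays strictly positive, and the gap is $\rho^3$ for every $T$. So neither Assumption~\ref{as:noise} nor Assumption~\ref{as:fade} can be dropped.

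\begin{theorem}[Feedback precludes an exponential rate]\label{thm:lower}
For the SCGs of Figures~\ref{fig}(b) and~\ref{fig}(c), we have $\omega(L,1)\ge\exp(-CL^{2/3})$ for all $L\ge C$, even under Assumption~\ref{as:order}.
\end{theorem}

\begin{proof}
The idea is to hide an effect of $X$ on $Y$ behind an earlier effect of $Y$ on $X$, and so on, back to the unrecorded past. These effects occur in different components of a mixture, so the attenuation of a relay is paid only once. We begin with Figure~\ref{fig}(b).

\emph{Blocks.} Let $T=L+1$ and $n=\lfloor T^{1/3}\rfloor$. For $k=0,\dots,n$, let $B_k$ consist of $n-k+1$ consecutive variables ending at date $\lfloor kT/n\rfloor$. They are taken from $Y$ if $n-k$ is even and from $X$ otherwise; we call these the two \emph{sides}. For large $T$, the blocks occupy disjoint periods, $B_0$ is unrecorded, the other blocks are recorded, and $B_n=\{Y_T\}$.

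Let $\mathcal S_k$ be the family of subsets of $B_k\cup B_{k+2}\cup\cdots$ that meet $B_k$. For $k\ge1$, let $\mathcal R_k$ be the family of nonempty sets contained in one of $B_k,B_{k+2},\dots$. Since $|\mathcal R_k|<2^{n-k+2}$, there is an injection $\chi_k$ from $\mathcal R_k$ into the nonempty subsets of $B_{k-1}$.

\emph{Coefficients.} We define numbers $\alpha(S)$ for $S\in\mathcal S_k$ with $k\ge0$, and numbers $\lambda(S,R)$ for $S\in\mathcal S_k$ with $k\ge1$ and nonempty $R\subseteq B_{k-1}$. Put $\alpha(\emptyset)=1$, and $\lambda(B_n,R_0)=1$ for one singleton $R_0\subset B_{n-1}$. All values that are not assigned are zero. Write
\[
\Lambda_k=\sum_{l\ge k}\sum_{S\in\mathcal S_l}\sum_R|\lambda(S,R)|\,\rho^{-|S|}.
\]
For $k=n-1,\dots,1$ in turn, let $\eta_k=\rho^{n+1}/(2n\Lambda_{k+1})$. For all $R\in\mathcal R_k$, set
\begin{align*}
\lambda(S,\chi_k(R))&=\alpha(R\triangle S)/\eta_k&&\text{for }S\in\mathcal S_k,\\
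\alpha(\chi_k(R)\cup S')&=\eta_k\,\lambda(S',R)&&\text{for }S'\in\mathcal S_{k+1}\cup\mathcal S_{k+3}\cup\cdots,
\end{align*}
where $\triangle$ is the symmetric difference. Step $k$ defines $\lambda$ on $\mathcal S_k$ and $\alpha$ on $\mathcal S_{k-1}$ from values already fixed. Note that $\alpha$ vanishes on the nonempty subsets of a single block. If $S\in\mathcal S_k$ and $S'\in\mathcal S_l$ are on opposite sides and $l>k\ge1$, multiplying the two definitions and summing over $R\in\mathcal R_k$ gives
\begin{equation}\label{eq:sym}
\sum_R\lambda(S,R)\,\alpha(R\triangle S')=\sum_R\lambda(S',R)\,\alpha(R\triangle S).
\end{equation}
This identity is symmetric in $S$ and $S'$, so it holds for any two nonempty sets of recorded block variables on opposite sides.

By the choice of $\eta_k$, each step adds at most $1/(2n)$ to $\sum_{S\ne\emptyset}|\alpha(S)|\rho^{-|S|}$. This sum is therefore at most $1/2$. Since $|S|\le|R\triangle S|+n+1$, it follows that
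\[
\Lambda_k-\Lambda_{k+1}\le\tfrac32\,\eta_k^{-1}\,|\mathcal R_k|\,\rho^{-(n+1)}\le e^{Cn}\Lambda_{k+1}.
\]
As $\Lambda_n=1/\rho$, we get $\Lambda_1\le e^{Cn^2}$.

\emph{Models.} Let $g=\lceil T/n\rceil+n+1$ and $\varepsilon=\rho^g/(2\Lambda_1)$. With $S$ ranging over the sets on the side of $X$, including the empty set, put
\[
F_X=\sum_S\alpha(S)\,v_S,\qquad D_X=\sum_{S,R}\lambda(S,R)\,v_Sv_R .
\]
Define $F_Y$ and $D_Y$ likewise. In $\M$, the C-factors of $X$ and $Y$ have densities $F_X+\varepsilon D_X$ and $F_Y$. In $\M'$, they have densities $F_X$ and $F_Y+\varepsilon D_Y$.

These C-factors are realized by Property~\ref{pr:relay}, with $t_0$ small enough. For $F_X+\varepsilon D_X$, a latent selector picks the mechanism with density $1\pm\rho^{|S|}v_S$ with probability $|\alpha(S)|\rho^{-|S|}$, for each $S\neq\emptyset$. It picks the one with density $1\pm\rho^{|S|+g-1}v_Sv_R$ with probability $\varepsilon|\lambda(S,R)|\rho^{-|S|-g+1}$. The signs are those of the coefficients. These probabilities sum to at most $1$, and with the remaining probability the series is pure noise. The other three C-factors are obtained in the same way.

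The two joint densities differ by $\varepsilon(D_XF_Y-F_XD_Y)$. Let $S$ and $S'$ be sets of recorded block variables on the two sides. If both are nonempty, the coefficient of $v_Sv_{S'}$ in this difference is zero by \eqref{eq:sym}. If one is empty, it is zero because $\lambda(\emptyset,\cdot)=0$ and $\alpha$ vanishes on the nonempty subsets of a single block. So the recorded laws are equal. Under $\Do(x_{[1,T]})$, the mean of $Y_T$ is $0$ in $\M$ and $\varepsilon v_{R_0}$ in $\M'$. Therefore
\[
\omega(L,1)\ge\varepsilon/2\ge e^{-C(n^2+T/n)}\ge e^{-CL^{2/3}} .
\]

For Figure~\ref{fig}(c), keep $B_n=\{Y_T\}$ and take the other blocks of that side from $W$. The edge $W\leftrightarrow Y$ lets $W$ and $Y$ share the selector and the latent signs of Property~\ref{pr:relay}. The relays use the edges $W\to X$, $X\to W$ and $X\to Y$. The proof is otherwise unchanged.
\end{proof}

\section{Related Works}

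Macro effects were studied for acyclic cluster graphs by \citet{Anand23}, for SCGs by \citet{Ferreira25}, and in continuous time by \citet{Boeken26}. In these works a cluster is observed in full, which for a time series means from its beginning. For complete records, our graphical conditions are adaptations of known ones. The recursion and the hedge come from \citet{Tian02,Shpitser06,Huang06}, and treating a strongly connected component as confounded goes back to \citet{Forre20}. Our contribution concerns late records. \citet{Ferreira25} use SC-hedges as witnesses of non-identifiability when the instantaneous order is unknown. Theorems~\ref{thm:exp} and~\ref{thm:lower} show that they still matter for the speed of identification when it is known.

Finite windows have mostly been considered for micro queries. \citet{Gerhardus24} characterizes the ancestral graphs of such windows. \citet{Jahn25} show that exact identifiability in a periodic graph can be decided on a bounded segment, when bidirected as well as directed edges have bounded lag. \citet{Assaad25} gives a front-door criterion in SCGs for stationary models with a maximal lag. For linear processes, \citet{Thams24} correct for the past using instruments, and \citet{Reiter26} studies temporally incomplete observations. In our setting the latent variables may link arbitrarily distant dates, and exact identification from a late record fails even for $X\to Y$.

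\citet{Etievant22} analyze what is estimated when exposure histories are ignored. In panel data, \citet{Honore06} respond to the initial conditions problem with bounds, and \citet{Chernozhukov13} obtain bounds that shrink with the number of periods under time homogeneity. \citet{Hu23} evaluate policies under partial observation, assuming sequential ignorability and mixing of the hidden state. We use no homogeneity, and no mixing of the latent variables. To our knowledge, no complete criterion and no rates were available for late records in general SCGs.

Several of our tools are borrowed. Property~\ref{pr:forget} is a nonstationary form of the coupling bound of \citet{Bressaud99}. Averaging over how much one conditions on is the idea behind the correlation-rounding lemmas of \citet{Montanari08,Raghavendra12} and the short-memory predictors of \citet{Sharan18}. The exponential moment bound in Lemma~\ref{lem:core} is the argument of \citet{Khasminskii59}. These tools control observational predictions. The splicing step of Lemma~\ref{lem:core} is what turns that control into a statement about interventions.

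\section{Conclusion}

In this paper, we showed that macro total effects can be identified without observing the beginning of the process. For noisy mechanisms with fading direct memory and a known instantaneous order, long late records identify, in the limit, exactly the effects that complete records identify, whatever the memory of the latent variables. The usual formulas have to be modified, by staggering the windows or, under feedback, by averaging over the start of the history.

This work has three limitations. Firstly, the optimal rate under feedback is not determined: our upper bound is polynomial and our lower bound is a stretched exponential. We also do not know whether every SC-hedge rules out an exponential rate. Secondly, Theorem~\ref{thm:sound} needs the instantaneous order and a run-in polynomial in the length of the study period, whereas Theorem~\ref{thm:exp} needs neither. Thirdly, the results concern the population law, and the constants, which we did not optimize, depend on parameters $\delta,\beta,\theta$ that must come from background knowledge.

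\begin{thebibliography}{99}\small
\bibitem[Anand et~al.(2023)]{Anand23} Anand, T.~V.; Ribeiro, A.~H.; Tian, J.; and Bareinboim, E. 2023. Causal effect identification in cluster DAGs. In \emph{AAAI}.
\bibitem[Assaad(2024)]{Assaad25} Assaad, C.~K. 2024. Towards identifiability of micro total effects in summary causal graphs with latent confounding: extension of the front-door criterion. arXiv:2406.05805.
\bibitem[Boeken and Mooij(2026)]{Boeken26} Boeken, P.; and Mooij, J.~M. 2026. Causal graphs, Markov properties and do-calculus for stochastic differential equations. arXiv:2607.12140.
\bibitem[Bressaud et~al.(1999)]{Bressaud99} Bressaud, X.; Fern\'andez, R.; and Galves, A. 1999. Decay of correlations for non H\"olderian dynamics. A coupling approach. \emph{Electronic Journal of Probability}, 4.
\bibitem[Chernozhukov et~al.(2013)]{Chernozhukov13} Chernozhukov, V.; Fern\'andez-Val, I.; Hahn, J.; and Newey, W. 2013. Average and quantile effects in nonseparable panel models. \emph{Econometrica}, 81.
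\bibitem[\'Eti\'evant and Viallon(2018)]{Etievant22} \'Eti\'evant, L.; and Viallon, V. 2018. Causal inference under over-simplified longitudinal causal models. arXiv:1810.01294.
\bibitem[Ferreira and Assaad(2025)]{Ferreira25} Ferreira, S.; and Assaad, C.~K. 2025. Identifying macro conditional independencies and macro total effects in summary causal graphs with latent confounding. In \emph{AAAI}. arXiv:2407.07934.
\bibitem[Forr\'e and Mooij(2020)]{Forre20} Forr\'e, P.; and Mooij, J.~M. 2020. Causal calculus in the presence of cycles, latent confounders and selection bias. In \emph{UAI}, PMLR 115.
\bibitem[Gerhardus(2024)]{Gerhardus24} Gerhardus, A. 2024. Characterization of causal ancestral graphs for time series with latent confounders. \emph{Annals of Statistics}, 52.
\bibitem[Heckman(1981)]{Heckman81} Heckman, J.~J. 1981. The incidental parameters problem and the problem of initial conditions in estimating a discrete time--discrete data stochastic process. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.
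\bibitem[Honor\'e and Tamer(2006)]{Honore06} Honor\'e, B.~E.; and Tamer, E. 2006. Bounds on parameters in panel dynamic discrete choice models. \emph{Econometrica}, 74.
\bibitem[Hu and Wager(2023)]{Hu23} Hu, Y.; and Wager, S. 2023. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. \emph{Annals of Statistics}, 51.
\bibitem[Huang and Valtorta(2006)]{Huang06} Huang, Y.; and Valtorta, M. 2006. Pearl's calculus of intervention is complete. In \emph{UAI}.
\bibitem[Jahn et~al.(2025)]{Jahn25} Jahn, E.; Karnik, K.; and Schulman, L.~J. 2025. Causal identification in time series models. In \emph{CLeaR}. arXiv:2504.20172.
\bibitem[Khas'minskii(1959)]{Khasminskii59} Khas'minskii, R.~Z. 1959. On positive solutions of the equation $\mathfrak{A}u+Vu=0$. \emph{Theory of Probability and Its Applications}, 4.
\bibitem[Montanari(2008)]{Montanari08} Montanari, A. 2008. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19.
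\bibitem[Raghavendra and Tan(2012)]{Raghavendra12} Raghavendra, P.; and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}.
\bibitem[Ray(2003)]{Ray03} Ray, W.~A. 2003. Evaluating medication effects outside of clinical trials: new-user designs. \emph{American Journal of Epidemiology}, 158.
\bibitem[Reiter(2026)]{Reiter26} Reiter, N.-D. 2026. $P$-stationary structural equation modeling: causal effect identification under temporally incomplete observations. arXiv:2611.02252.
\bibitem[Robins(1986)]{Robins86} Robins, J. 1986. A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling}, 7.
\bibitem[Sharan et~al.(2018)]{Sharan18} Sharan, V.; Kakade, S.; Liang, P.; and Valiant, G. 2018. Prediction with a short memory. In \emph{STOC}.
\bibitem[Shpitser and Pearl(2006)]{Shpitser06} Shpitser, I.; and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. In \emph{AAAI}.
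\bibitem[Thams et~al.(2024)]{Thams24} Thams, N.; S{\o}ndergaard, R.; Weichwald, S.; and Peters, J. 2024. Identifying causal effects using instrumental time series: nuisance IV and correcting for the past. \emph{Journal of Machine Learning Research}, 25.
\bibitem[Tian and Pearl(2002)]{Tian02} Tian, J.; and Pearl, J. 2002. A general identification condition for causal effects. In \emph{AAAI}.
\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Property~\ref{pr:forget}]
It suffices to treat fixed values of the arguments dated before $s$. Couple the two processes maximally, slice by slice, from time $s$ on. If their last $k\ge0$ slices agree, then by Assumptions~\ref{as:noise} and~\ref{as:fade} the next slices disagree with probability at most
\[
\epsilon_k=\min(1-\delta^d,\,d\beta\theta^{k+1}).
\]
Since $\epsilon_k$ is nonincreasing, the length of the current run of agreements dominates the following Markov chain. It starts at $0$, and it moves from $k$ to $0$ with probability $\epsilon_k$ and to $k+1$ otherwise.

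Let $\tau$ be the first return time of this chain to $0$. Then $\Pr(\tau<\infty)=1-\prod_k(1-\epsilon_k)<1$ and $\Pr(\tau=k+1)\le\epsilon_k$. Hence $\E[z^\tau;\tau<\infty]<1$ for some $z>1$. Summing over the number of returns shows that the chain is at $0$ at step $l$ with probability at most $Cz^{-l}$. So, except with probability $Ce^{-cj}$, the processes agree on $[s+\lfloor j/2\rfloor,s+j-1]$.

Let $\phi$ and $\phi'$ be the conditional probabilities of the given trajectory on $[s+j,T]$, given the past of each process. Summing Assumption~\ref{as:fade} over all later dates shows two things. All possible values of $\phi$ and $\phi'$ are within a constant factor of their minimum $\phi_0$. Moreover, $\phi\approx_j\phi'$ on the event of agreement. Thus $|f-f'|=|\E\phi-\E\phi'|\le Ce^{-cj}\phi_0$, while $f,f'\ge\phi_0$.
\end{proof}

\begin{proof}[Proof of Property~\ref{pr:merge}]
For the first claim, the kernels of $\bB$ do not involve the variables of $\bA\setminus\bB$. Summing out these variables in reverse topological order turns $Q_{\bA}$ into $Q_{\bB}$.

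For the second claim, fix the trajectories outside $\bA$. Consider the process in which each part $\bA_l$ reads reference values in place of the variables of the other parts dated before $u$. The variables $U^{\bA_l}$ are mutually independent, and a variable of $\bA$ dated before $u$ now appears only in the kernels of its own part. The law of this process on $[u,T]$ is therefore $\prod_lQ^u_{\bA_l}$, with reference values inserted in each factor. Between the two models, its logarithm differs by at most $\sum_l\Delta_{\bA_l}(u)$. By Property~\ref{pr:forget} with $s=u$, its marginal on $[u+j,T]$ is $\approx_jQ_{\bA}^{u+j}$, in each model.
\end{proof}

\begin{proof}[Proof of Property~\ref{pr:relay}]
Let $N=\{V_{t-g+1},\dots,V_{t-1}\}$, which has $g-1$ elements and is disjoint from $S$. Draw latent signs $(e_Z)_{Z\in N\cup S}$ uniformly, subject to their product being the prescribed sign. For $t-g<\tau\le t$, the instruction of $V_\tau$ is its latent sign, multiplied by $V_{\tau-1}$ if $V_{\tau-1}\in N$ and by $W_{\tau-1}$ if $W_{\tau-1}\in R$. Each other variable of $S$ has its latent sign as instruction.

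Expand the product of the kernels and average over the signs. Every nonempty proper subproduct of the signs has mean zero, so only the constant term and the full product remain. In the full product, each variable of $N$ appears twice and each variable of $S\cup R$ appears once. This gives $1\pm\rho^{|S|+g-1}v_Sv_R$.
\end{proof}

\end{document}
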